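\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Price of anarchy in electric vehicle charging games:\\
One deviation per vehicle suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fleet of plug-in electric vehicles that schedule their charging selfishly, under a price that is affine in their total consumption. Deori, Margellos and Prandini proved that, when the vehicles' constraints are sampled at random, the price of anarchy converges almost surely to one as the fleet grows. We give a short, self-contained proof. Each vehicle compares its equilibrium schedule with its socially optimal one. Adding these comparisons and applying the Cauchy--Schwarz inequality bounds the price of anarchy in terms of the largest vehicle's share of the energy demand, and this share vanishes by the law of large numbers. The argument uses no fixed-point mappings, first-order conditions or convexity of the constraints, and it needs a finite mean in place of a finite second moment. The same bound extends to monomial prices.
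\end{abstract}

\section{Introduction}

Plug-in electric vehicles (PEVs) have some freedom in choosing when to charge, and their choices are coupled through the price of electricity. If a single operator manages the fleet, it can minimize the total bill \cite{GTL13}. If each owner minimizes an individual bill, the outcome is a Nash equilibrium of a game. The price of anarchy \cite{KP} is the ratio of the total costs in these two situations. Ma, Callaway and Hiskens \cite{MCH} showed that selfish charging is efficient for large homogeneous fleets. Deori, Margellos and Prandini \cite[Theorem~2]{DMP} proved that, for affine prices and random heterogeneous constraints, the price of anarchy tends to one almost surely. Paccagnan, Parise and Lygeros \cite{PPL} later treated more general prices and convex constraints. They assume uniformly bounded constraint sets, and so do not cover the unbounded demands allowed in \cite{DMP}.

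Most of the effort in \cite{DMP,PPL} goes into describing the equilibrium. In \cite{DMP} it is identified with the minimizer of an auxiliary program, by means of three fixed-point mappings and a result from a companion paper. The auxiliary term in that program is then shown to be negligible, using the law of large numbers for the demands and for their squares. The identification can be shortened with the theory of potential games, but one must still show, from convexity and first-order conditions, that every equilibrium is a \emph{global} minimizer of the potential. In \cite{PPL}, variational inequalities show that Wardrop equilibria are socially optimal, and a separate theorem bounds their distance from Nash equilibria. This paper avoids describing the equilibrium. Its contributions are as follows.

(1) We bound the cost of any Nash equilibrium directly from the definition, with one deviation per vehicle (Proposition~\ref{prop:bound}). Together with a one-line identity and one application of the law of large numbers, this proves the theorem of \cite{DMP} in full, under weaker hypotheses (Theorem~\ref{thm:main}).

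(2) We show that the argument also applies to non-convex constraints, for which the identification used in \cite{DMP} is false, and to monomial prices (Proposition~\ref{prop:mono}). Convexity serves only to make the equilibrium unique. We include a short proof of uniqueness (Proposition~\ref{prop:unique}), although the main theorem does not use it.

The technique is borrowed from congestion games. Adding the equilibrium inequalities at a social optimum goes back to \cite{STZ,AAE,CK} and was abstracted as smoothness in \cite{Rou}. Our use of the Cauchy--Schwarz and H\"older inequalities follows \cite{AAE}. Feldman et al.\ \cite{FILRS} apply smoothness to games with many small players, where it recovers the non-atomic bounds, and Etesami et al.\ \cite{ESMP} use the same summation to obtain a constant-factor bound for PEV routing. The largest player's share appears in the convergence rates of Wu et al.\ \cite{WMRX} for unsplittable congestion games. The closest precedent for Proposition~\ref{prop:bound} is due to Gan, Topcu and Low \cite{GTL14}, who obtain a suboptimality bound of order $1/m$ for the Nash equilibria of a load balancing game among $m$ vehicles with non-convex constraints. What we add is the observation that an estimate of this kind replaces the whole equilibrium analysis behind the theorem of \cite{DMP}, and a form of the estimate for which a first moment is enough.

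Section~\ref{sec:problem} describes the cooperative problem and the game. Section~\ref{sec:main} contains the entire proof of the main theorem. Section~\ref{sec:effect} examines the roles of convexity and of the price function, and Section~\ref{sec:end} concludes.

\section{Charging control problem}\label{sec:problem}

\subsection{Cooperative set-up}

The model is that of \cite{DMP}. Vehicles are indexed by $I=\{1,\ldots,m\}$ and time slots by $H=\{0,\ldots,h-1\}$. Vehicle $i$ needs an amount of energy $\gamma^i$ and has rate limits $\underline{x}^{it},\overline{x}^{it}\ge 0$. Its schedule $x^i$ therefore lies in the compact set
\begin{equation}\label{eq:X}
X^i=\Big\{x^i\in\mathbb{R}^h:\ \sum_{t\in H}x^{it}=\gamma^i,\quad
\underline{x}^{it}\le x^{it}\le\overline{x}^{it}\ \text{ for all } t\in H\Big\}.
\end{equation}
Let $X=X^1\times\cdots\times X^m$. The non-PEV demand is a given non-negative vector $x^0\in\mathbb{R}^h$, which may depend on $m$ in any way. The total demand under $x\in X$ is
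\[
s(x)=x^0+\sum_{i\in I}x^i,
\]
and the unit price in slot $t$ is $p^t s^t(x)$. Neither $h$ nor the coefficients $p^t$ depend on $m$.

\begin{assumption}\label{ass:feas}
For every vehicle $i$, $\gamma^i>0$ and $X^i\neq\emptyset$. For every slot $t$, $p^t>0$.
\end{assumption}

We absorb the price coefficients into the inner product and norm
\[
\ip{u}{v}=\sum_{t\in H}p^tu^tv^t,\qquad \|u\|=\sqrt{\ip{u}{u}}.
\]
The total bill is then $F^m(x)=\|s(x)\|^2$. A social optimum is a solution of
\[
\mathcal{P}:\quad \min_{x\in X}F^m(x),
\]
and one exists because $F^m$ is continuous and $X$ is compact.

\subsection{Non-cooperative set-up}

In the game, vehicle $i$ pays for its own consumption only. Writing $x^{-i}$ for the schedules of the other vehicles, its bill is $f(x^i,x^{-i})=\ip{x^i}{s(x)}$.

\begin{definition}
A profile $x\in X$ is a Nash equilibrium if no vehicle can lower its bill by changing its own schedule, that is, if
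\begin{equation}\label{eq:nash}
\ip{x^i}{s(x)}\le\ip{y^i}{s(x)-x^i+y^i}\qquad\text{for all } i\in I,\ y^i\in X^i.
\end{equation}
The set of Nash equilibria is denoted by $N$.
\end{definition}

\section{Nash equilibria versus social optima}\label{sec:main}

\subsection{Nash equilibria as approximate social optima}

Let $\one\in\mathbb{R}^h$ be the vector of ones, and set
\[
g_m=\max_{i\in I}\gamma^i,\qquad
\Gamma_m=\sum_{i\in I}\gamma^i,\qquad
\underline{p}=\min_{t\in H}p^t,\qquad
\kappa=h\|\one\|/\sqrt{\underline{p}}.
\]
The constant $\kappa$ does not depend on $m$. The next proposition rests on the fact that a deviating vehicle raises the demand in any slot by at most $g_m$.

\begin{proposition}\label{prop:bound}
Under Assumption~\ref{ass:feas}, let $x$ be a Nash equilibrium and $y$ a social optimum. Then $F^m(y)>0$ and
\begin{equation}\label{eq:bound}
1\le\frac{F^m(x)}{F^m(y)}\le\Big(1+\kappa\,\frac{g_m}{\Gamma_m}\Big)^2.
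\end{equation}
\end{proposition}

\begin{proof}
Put $s=s(x)$ and $r=s(y)$. Since $x^i\ge0$ and $0\le y^i\le g_m\one$ entrywise, \eqref{eq:nash} gives
\begin{equation}\label{eq:one}
\ip{x^i}{s}\le\ip{y^i}{s+g_m\one}
\end{equation}
for $i\in I$. This also holds for $i=0$, with $y^0=x^0\ge0$. Summing over $i=0,\ldots,m$ and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:sum}
\|s\|^2\le\ip{r}{s+g_m\one}\le\|r\|\,\big(\|s\|+g_m\|\one\|\big).
\end{equation}
Each of $s$ and $r$ has an entry of size at least $\Gamma_m/h$, so both norms are at least $\sqrt{\underline{p}}\,\Gamma_m/h>0$. Dividing \eqref{eq:sum} by $\|r\|\|s\|$ yields
\[
\frac{\|s\|}{\|r\|}\le 1+\frac{g_m\|\one\|}{\|s\|}\le 1+\kappa\,\frac{g_m}{\Gamma_m}.
\]
Squaring gives the upper bound. The lower bound is the optimality of $y$.
\end{proof}

\subsection{Minimizers of the auxiliary problem as Nash equilibria}

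The theorem in \cite{DMP} is phrased in terms of a minimizer of the auxiliary problem
\[
\mathcal{P}_a:\quad\min_{x\in X}\ F^m(x)+\sum_{j\in I}\|x^j\|^2 .
\]
To recover that phrasing, and to see that equilibria exist, we need only the easy direction of the usual potential argument \cite{MS}.

\begin{proposition}\label{prop:aux}
Under Assumption~\ref{ass:feas}, $\mathcal{P}_a$ has a minimizer, and every minimizer belongs to $N$.
\end{proposition}

\begin{proof}
A minimizer exists by compactness. For $i\in I$, the vector $w=s(x)-x^i$ does not depend on $x^i$, and
\[
F^m(x)+\|x^i\|^2=\|w+x^i\|^2+\|x^i\|^2=2f(x^i,x^{-i})+\|w\|^2 .
\]
Hence any change of $x^i$ that lowers the bill of vehicle $i$ also lowers the objective of $\mathcal{P}_a$.
\end{proof}

\subsection{Price of anarchy}

Now let the parameters $(\gamma^i,\underline{x}^i,\overline{x}^i)$, $i\ge1$, be random, with Assumption~\ref{ass:feas} holding almost surely. The game of size $m$ is played by the first $m$ vehicles.

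\begin{assumption}\label{ass:iid}
The demands $\gamma^1,\gamma^2,\ldots$ are independent and identically distributed (i.i.d.), and $\mathbb{E}[\gamma^1]<\infty$.
\end{assumption}

This is weaker than Assumption~2 of \cite{DMP}, which also requires $\mathbb{E}[(\gamma^1)^2]<\infty$ and i.i.d.\ rate limits. The only result we quote is Kolmogorov's strong law of large numbers.

\begin{theorem}[{\cite[Chapter~IV, \S3, Theorem~3]{Shi}}]\label{thm:slln}
If $\xi^1,\xi^2,\ldots$ are i.i.d.\ real random variables with $\mathbb{E}[|\xi^1|]<\infty$, then $\frac1m\sum_{i=1}^m\xi^i\to\mathbb{E}[\xi^1]$ almost surely.
\end{theorem}

\begin{definition}
The price of anarchy of the game of size $m$ is
$\mathrm{PoA}_m=\sup_{x\in N}F^m(x)\big/\min_{x\in X}F^m(x)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:feas} and~\ref{ass:iid} hold. For each $m$, let $x^\star$ be an arbitrary minimizer of $\mathcal{P}$ and $x_a^\star$ an arbitrary minimizer of $\mathcal{P}_a$. Then, almost surely, $F^m(x^\star)>0$ for all $m$, and
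\[
\lim_{m\to\infty}\frac{F^m(x_a^\star)}{F^m(x^\star)}=\lim_{m\to\infty}\mathrm{PoA}_m=1 .
\]
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:bound} and~\ref{prop:aux}, $F^m(x^\star)>0$ and
\[
1\le\frac{F^m(x_a^\star)}{F^m(x^\star)}\le\mathrm{PoA}_m\le\Big(1+\kappa\,\frac{g_m}{\Gamma_m}\Big)^2 .
\]
It remains to check the classical fact that $g_m/\Gamma_m\to0$. By Theorem~\ref{thm:slln}, almost surely $\Gamma_m/m\to\mathbb{E}[\gamma^1]\in(0,\infty)$. On this event $\gamma^m/m=\Gamma_m/m-\Gamma_{m-1}/m\to0$. For each $\varepsilon>0$ there is thus a finite $K$ with $\gamma^i\le K+\varepsilon i$ for all $i$, whence $g_m\le K+\varepsilon m$ for all $m$. So $g_m/m\to0$, and therefore $g_m/\Gamma_m\to0$.
\end{proof}

\begin{remark}
Randomness is used only to ensure that $\Gamma_m/m$ has a finite positive limit, and the conclusion holds along every sequence of vehicles with this property. If instead all demands lie in a fixed interval $[\underline{\gamma},\overline{\gamma}]$ with $\underline{\gamma}>0$, then $g_m/\Gamma_m\le\overline{\gamma}/(m\underline{\gamma})$. Hence $\mathrm{PoA}_m=1+O(1/m)$, which recovers the deterministic variant in \cite[Remark~1]{DMP}.
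\end{remark}

\section{Effect of the constraints and of the price function}\label{sec:effect}

\subsection{Convex and non-convex constraints}

Convexity of the sets \eqref{eq:X} has played no part so far. It does give uniqueness of the equilibrium, by a finite-difference version of Rosen's monotonicity argument \cite{Ros}. This recovers the characterization in \cite[Proposition~4]{DMP} for positive price coefficients, and shows that the two sequences in Theorem~\ref{thm:main} agree term by term.

\begin{proposition}\label{prop:unique}
Under Assumption~\ref{ass:feas}, the game has exactly one Nash equilibrium, which is the only minimizer of $\mathcal{P}_a$.
\end{proposition}

\begin{proof}
Let $x,y\in N$ and $d^i=y^i-x^i$. By convexity, $x^i+d^i/3$ and $y^i-d^i/3$ lie in $X^i$. Using them as deviations in \eqref{eq:nash}, from $x$ and from $y$ respectively, gives
\[
\ip{d^i}{s(x)+x^i+d^i/3}\ \ge\ 0\ \ge\ \ip{d^i}{s(y)+y^i-d^i/3}.
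\]
Subtract the left side from the right and sum over $i\in I$. Since $\sum_{i\in I}d^i=s(y)-s(x)$, we obtain
$\|s(y)-s(x)\|^2+\frac13\sum_{i\in I}\|d^i\|^2\le0$. Thus $x=y$, and Proposition~\ref{prop:aux} completes the proof.
\end{proof}

All of Section~\ref{sec:main} remains valid, with the same proofs, when each $X^i$ is an arbitrary nonempty compact set of non-negative vectors whose entries sum to $\gamma^i$. This covers on/off chargers and charging that cannot be interrupted.

In this generality an equilibrium need not minimize $\mathcal{P}_a$, as a standard load balancing example shows. Take two slots with $p^0=p^1=1$, no non-PEV demand, and four vehicles with demands $2,2,1,1$, each of which must charge within a single slot. Placing the two large vehicles in one slot and the two small ones in the other is a Nash equilibrium of cost $4^2+2^2=20$, while the optimal cost is $3^2+3^2=18$. The auxiliary term equals $10$ throughout $X$, so this equilibrium does not minimize $\mathcal{P}_a$. Proposition~\ref{prop:bound} therefore reaches equilibria that a comparison of $\mathcal{P}$ with $\mathcal{P}_a$ does not.

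\subsection{Monomial prices}

Fix $k>0$ and let the unit price in slot $t$ be $p^t(s^t(x))^k$. With powers of vectors taken entrywise, vehicle $i$ pays $\ip{x^i}{s(x)^k}$, and the total bill is
\[
F_k^m(x)=\|s(x)\|_{k+1}^{k+1},\qquad\text{where}\quad
\|u\|_{k+1}=\Big(\sum_{t\in H}p^t|u^t|^{k+1}\Big)^{1/(k+1)} .
\]
Let $\kappa_k=h\|\one\|_{k+1}/\underline{p}^{1/(k+1)}$.

\begin{proposition}\label{prop:mono}
Under Assumption~\ref{ass:feas}, every Nash equilibrium $x$ of this game and every $y\in X$ satisfy
\[
\frac{F_k^m(x)}{F_k^m(y)}\le\Big(1+\kappa_k\,\frac{g_m}{\Gamma_m}\Big)^{k(k+1)} .
\]
\end{proposition}

\begin{proof}
Put $s=s(x)$, $r=s(y)$ and $y^0=x^0$. Prices increase with demand, so as in \eqref{eq:one} we have $\ip{x^i}{s^k}\le\ip{y^i}{(s+g_m\one)^k}$ for $i=0,\ldots,m$. Summing, and applying the inequalities of H\"older and Minkowski,
\[
\|s\|_{k+1}^{k+1}\le\ip{r}{(s+g_m\one)^k}
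\le\|r\|_{k+1}\big(\|s\|_{k+1}+g_m\|\one\|_{k+1}\big)^k .
\]
The norms of $s$ and $r$ are at least $\underline{p}^{1/(k+1)}\Gamma_m/h$. Dividing by $\|r\|_{k+1}\|s\|_{k+1}^k$ and raising to the power $k+1$ gives the claim.
\end{proof}

For demands bounded above and away from zero, this bound is $1+O(1/m)$. For comparison, \cite[Theorem~2]{PPL} gives $1+O(1/\sqrt m)$ for time-independent monomial prices and general uniformly bounded convex constraints.

\section{Concluding remarks}\label{sec:end}

The asymptotic efficiency of selfish charging follows from a single estimate, \eqref{eq:sum}, which says that an equilibrium is nearly optimal whenever no vehicle holds a significant share of the demand. The estimate requires no knowledge of the equilibrium beyond its definition. As written, it does use non-negative schedules and prices that depend only on the demand in the current slot. Discharging to the grid, and the prices coupling different slots that are considered in \cite{PPL}, are not treated here.

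\end{document}
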